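\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BE}{\hat Y^{\rm BE}}
\newcommand{\IS}{\tilde Y^{\rm IS}}
\newcommand{\OP}{O_{\rm Pr}}
\newcommand{\oP}{o_{\rm Pr}}

\title{\bf A Short Proof of the Central Limit Theorem for\\ Monte-Carlo Estimation of CoVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent CoVaR measures systemic risk by a quantile of one portfolio loss, given that a second loss equals its value-at-risk. Huang, Lin and Hong showed that their batching estimator of CoVaR is asymptotically normal and can attain the rate $n^{-1/3}$. We give a short proof of this theorem under weaker, purely local assumptions. It uses one Taylor inequality and the beta law of a uniform order statistic. We then apply the same two facts to their importance-sampling inspired estimator. We show that the hypotheses of the limit theorem stated for it in their preprint cannot hold together, and we prove a corrected theorem.
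\end{abstract}

\section{Introduction}

A loss at one financial institution can spread to others through shared contracts and common holdings, so risk measured one portfolio at a time can be misleading in a crisis. \citet{AB} propose CoVaR to describe this effect. It is the value-at-risk (VaR) of a loss $Y$ given that another loss $X$ equals its own VaR. Estimating it is difficult because the conditioning event has probability zero and involves an unknown quantile.

\citet{HLH}, henceforth HLH, develop two Monte-Carlo estimators.\footnote{All statements about HLH, including theorem numbers, refer to the arXiv version of October 2022. We make no claim about later versions.} The first is model-free and adapts the batching method that \citet{Hong} uses for quantile sensitivities. The second is inspired by importance sampling (IS) and applies to quadratic losses. Among later works, \citet{Huang} studies a kernel estimator, and \citet{LSH} treat losses that require nested simulation. In a related direction, \citet{BCK} study how well the responses attached to nearby covariates approximate a conditional law.

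The main theorem that we consider is Theorem~3 of HLH, which gives the rate of convergence and the asymptotic normality of the batching estimator. Their proof is the only one we know. It bounds the bias within a batch by importing estimates of the mean and mean squared error of a sample quantile from \citet[Lemma~2]{Hong}. It then applies the Berry--Ess\'een theorem across batches, because the law of the summands changes with the batch size. Finally, it inverts the empirical distribution function along a moving threshold and treats two allocation regimes separately.

We work on the probability scale instead. On that scale, both sorting steps of the estimator produce an exact uniform order statistic. The bias then follows from the mean and variance of a beta distribution, and the fluctuation has a law that does not depend on the batch size. The imported moment estimates, the Berry--Ess\'een theorem and the moving threshold are no longer needed, and both regimes follow from one expansion. The global derivative bounds assumed by HLH are not needed either.

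The ingredients are classical. The mixture formula for the response attached to an order statistic belongs to the theory of concomitants \citep{Bhat,Yang}. Taylor expansion in a uniform order statistic goes back at least to \citet{DJ}. Deriving the normality of sample quantiles from exponential sums is a textbook argument \citep[Chapter~13]{Ferguson}. Our contribution is to join them through one inequality that holds on the whole plane (Lemma~\ref{lem:taylor}), so that it can be averaged in one variable and evaluated at the estimator in the other.

The same inequality applies to the IS-inspired estimator, for which Theorem~7 of HLH states the rate $n^{-1/2}$. That theorem holds only vacuously, since no model satisfies its hypotheses. We prove the rate $n^{-1/2}$, with a different variance and sample allocation, when the weights of the estimator are bounded. We also show that this rate can fail otherwise.

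Section~\ref{sec:def} sets up the problem. Section~\ref{sec:BE} contains the complete proof of the main theorem. Section~\ref{sec:IS} treats the IS-inspired estimator, with its longer proofs in the appendix, and Section~\ref{sec:con} concludes.

\section{Problem Definition}\label{sec:def}

Let the losses $(X,Y)$ have a joint density $f$, and let $f_X$ and $F_X$ be the density and distribution function of $X$. Write
\[
F(y|x)=\int_{-\infty}^y \frac{f(x,s)}{f_X(x)}\dd s
\]
for the conditional distribution function of $Y$. Where the ratio is undefined, any distribution function may be used. Fix $\alpha,\beta\in(0,1)$. The numbers $v={\rm VaR}_\alpha(X)$ and $\theta={\rm CoVaR}_{\alpha,\beta}$ are defined by
\[
F_X(v)=\alpha,\qquad F(\theta|v)=\beta .
\]

\begin{assumption}\label{as}
The densities $f_X$ and $f$ are positive and continuously differentiable near $v$ and $(v,\theta)$, respectively, and $x\mapsto F(\theta|x)$ is twice differentiable at $v$.
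\end{assumption}

This is implied by Assumption~1 of HLH, which requires twice differentiability at every $x\in\R$ and for every $y$ near $\theta$. Their Theorem~3 also assumes uniform bounds on $\partial_xF(y|v)$ and $\partial_x^2F(y|x)$, which we drop. We put
\[
a=\frac{\partial_xF(\theta|v)}{f_X(v)},\qquad
b=f_{Y|X}(\theta|v)=\frac{f(v,\theta)}{f_X(v)}>0 .
\]
The symbol $\Rightarrow$ stands for convergence in distribution. We write $A_n=\oP(c_n)$ if $A_n/c_n\to0$ in probability, and $A_n=\OP(c_n)$ if $\limsup_n\Pr\{|A_n|>tc_n\}\to0$ as $t\to\infty$.

\section{Batching Estimation}\label{sec:BE}

We recall the estimator in Section~\ref{sec:BEdef} and prove the main theorem in Section~\ref{sec:BEclt}.

\subsection{The Estimator}\label{sec:BEdef}

Given $n=km$ independent copies of $(X,Y)$, HLH proceed in three steps.
\begin{description}
\item[Step 1.] Split the sample into $k$ batches of size $m$.
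\item[Step 2.] From batch $i$, keep the pair $(\hat X_i,\hat Y_i)$ whose first coordinate is the $\lceil\alpha m\rceil$-th smallest in the batch.
\item[Step 3.] Let $\BE$ be the $\lceil\beta k\rceil$-th smallest of $\hat Y_1,\ldots,\hat Y_k$.
\end{description}

\subsection{Asymptotic Normality}\label{sec:BEclt}

We need two lemmas. The first expands $F(y|x)$ in the variable $F_X(x)$ rather than $x$.

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{as}, there is $C>0$ such that, for all $(x,y)\in\R^2$,
\[
|F(y|x)-\beta-au-bw|\le C(u^2+w^2),\qquad\text{where } u=F_X(x)-\alpha,\quad w=y-\theta .
\]
\end{lemma}

\begin{proof}
On a small square centered at $(v,\theta)$ we have $u=f_X(v)(x-v)+O((x-v)^2)$ and $x-v=O(|u|)$, and $f/f_X$ is Lipschitz. Hence, on this square,
\begin{align*}
F(\theta|x)-\beta&=\partial_xF(\theta|v)(x-v)+O((x-v)^2)=au+O(u^2),\\
F(y|x)-F(\theta|x)&=\int_\theta^y\frac{f(x,s)}{f_X(x)}\dd s=bw+O(|uw|+w^2).
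\end{align*}
Adding the two lines gives the inequality there. Outside the square, $\rho=(u^2+w^2)^{1/2}$ is bounded away from zero, because $F_X$ is monotone and is strictly increasing near $v$. The left side is then at most $1+(|a|+b)\rho=O(\rho^2)$.
\end{proof}

The second lemma is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:beta}
Fix $p\in(0,1)$, and let $U$ be the $\lceil pN\rceil$-th smallest of $N$ independent uniform variables on $(0,1)$. Then $|\E[U-p]|\le1/N$ and $\E[(U-p)^2]\le1/N$. Moreover, $\sqrt N(U-p)\Rightarrow\mathcal N(0,p(1-p))$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $r=\lceil pN\rceil$, so that $|r-p(N+1)|<1$. The law of $U$ is ${\rm Beta}(r,N+1-r)$, with mean $r/(N+1)$ and variance at most $1/(4N)$. This gives both bounds. The same law is that of $S/(S+T)$, where $S$ and $T$ are independent sums of $r$ and $N+1-r$ independent standard exponential variables. Thus $\sqrt N(U-p)$ is distributed as
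\[
\frac{[(1-p)S-pT]/\sqrt N}{(S+T)/N}.
\]
The denominator tends to $1$ in probability. The numerator has mean $O(N^{-1/2})$, so by the ordinary central limit theorem it converges to a centered normal law with variance $(1-p)^2p+p^2(1-p)=p(1-p)$.
\end{proof}

Applying Lemma~\ref{lem:beta} once within a batch and once across batches gives the main theorem.

\begin{theorem}\label{thm:BE}
Suppose that Assumption~\ref{as} holds and that $k,m\to\infty$ as $n\to\infty$. If $\sqrt k/m\to c\in(0,\infty)$, then $\BE-\theta=\OP(n^{-1/3})$. If $\sqrt k/m\to0$, then
\[
\sqrt k\,(\BE-\theta)\Rightarrow\frac{\sqrt{\beta(1-\beta)}}{f_{Y|X}(\theta|v)}\cdot\mathcal N(0,1).
\]
\end{theorem}

\begin{proof}
Let $G_m$ be the distribution function of $\hat Y_1$. Step~2 selects a pair by looking only at the $X$'s of the batch, so conditioning on them gives $G_m(y)=\E[F(y|\hat X_1)]$. Also, $F_X(\hat X_1)$ is the $\lceil\alpha m\rceil$-th smallest of $m$ independent uniform variables. Put $x=\hat X_1$ in Lemma~\ref{lem:taylor} and take expectations. By Lemma~\ref{lem:beta},
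\begin{equation}\label{eq:G}
|G_m(y)-\beta-b(y-\theta)|\le C(y-\theta)^2+\frac{|a|+C}{m}\qquad\text{for all }y\in\R .
\end{equation}

The function $G_m$ is continuous, since $\Pr\{\hat Y_1=y\}\le m\Pr\{Y=y\}=0$. Therefore the variables $G_m(\hat Y_i)$ are independent and uniform, and $V=G_m(\BE)$ is the $\lceil\beta k\rceil$-th smallest of them. By Lemma~\ref{lem:beta} again,
\begin{equation}\label{eq:V}
\sqrt k\,(V-\beta)\Rightarrow\mathcal N(0,\beta(1-\beta)).
\end{equation}

For $0<\varepsilon<b/C$, Equation~\eqref{eq:G} gives $\limsup_mG_m(\theta-\varepsilon)<\beta<\liminf_mG_m(\theta+\varepsilon)$. Since $G_m$ is nondecreasing and $V\to\beta$ in probability, it follows that $\BE-\theta=\oP(1)$. Now put $y=\BE$ in \eqref{eq:G} to get $V-\beta=(b+\oP(1))(\BE-\theta)+O(1/m)$. In view of \eqref{eq:V}, this yields
\begin{equation}\label{eq:main}
\BE-\theta=\frac{V-\beta}{b}+\oP(k^{-1/2})+\OP(m^{-1}).
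\end{equation}
Both claims follow from \eqref{eq:V} and \eqref{eq:main}. For the first, note that $k^{-1/2}$ and $m^{-1}$ are both of order $n^{-1/3}$ when $\sqrt k/m\to c>0$.
\end{proof}

Theorem~\ref{thm:BE} contains both conclusions of Theorem~3 of HLH. Equation~\eqref{eq:main} also shows that the error is $\OP(k^{-1/2}+m^{-1})$ for every allocation with $k,m\to\infty$.

\begin{remark}
The probability scale also avoids an integrability problem. The proof of HLH uses $\E[(\hat X_1-v)^2]=O(1/m)$, which requires a condition on the tails of $X$. For example, let $X$ have a smooth positive density with $\Pr\{X>x\}=1/\log x$ for large $x$, and let $Y$ be an independent normal variable. All hypotheses of their theorem hold. However, $\Pr\{\hat X_1>x\}\ge(\log x)^{-m}$ for large $x$, so this second moment is infinite for every $m$. The proof above covers such cases.
\end{remark}

\section{Importance-Sampling Inspired Estimation}\label{sec:IS}

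We now apply Lemmas~\ref{lem:taylor} and~\ref{lem:beta} to the second estimator of HLH. We treat it as the root of a monotone estimating function, following \citet{Huber}. Its weights are conditional Monte-Carlo density estimators, as in \citet{FHH}. General limit theorems for estimated functions at estimated points are given by \citet{Glynn}.

\subsection{Delta-Gamma Approximation and the Estimator}

In this section the losses are
\[
X=c_1+\sum_{j=1}^d(\delta_{1j}Z_j+\gamma_{1j}Z_j^2),\qquad
Y=c_2+\sum_{j=1}^d(\delta_{2j}Z_j+\gamma_{2j}Z_j^2),
\]
where $Z_1,\ldots,Z_d$ are independent standard normal variables with density $\phi$, and $\gamma=\gamma_{1d}>0$. Completing the square gives $X=g^*+\gamma(Z_d-z_0)^2$, where $z_0=-\delta_{1d}/(2\gamma)$ and $g^*$ is a polynomial in $Z'=(Z_1,\ldots,Z_{d-1})$. We write $\inf g^*$ and $\sup g^*$ for its infimum and supremum over $\R^{d-1}$.

For $x>g^*$, the two values of $Z_d$ that solve $X=x$, and their weights, are
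\[
r_\pm(x)=z_0\pm\sqrt{(x-g^*)/\gamma},\qquad
q_\pm(x)=\frac{\phi(r_\pm(x))}{2\sqrt{\gamma(x-g^*)}} .
\]
Let $Y_\pm(x)$ be the value of $Y$ at $Z_d=r_\pm(x)$. For $x\le g^*$, set $q_\pm(x)=0$ and $Y_\pm(x)=+\infty$. Define
\[
\psi(x,y)=\sum_\pm q_\pm(x)\big(I\{Y_\pm(x)\le y\}-\beta\big).
\]
With $n=n_1+n_2$, the estimator is computed as follows.
\begin{description}
\item[Step 1.] Let $\tilde v$ be the $\lceil\alpha n_1\rceil$-th smallest of $n_1$ independent copies of $X$.
\item[Step 2.] From $n_2$ new independent copies of $Z'$, form the corresponding copies $\psi_j$ of $\psi$, and let $\Psi_n(y)=n_2^{-1}\sum_{j=1}^{n_2}\psi_j(\tilde v,y)$.
\item[Step 3.] Let $\IS=\inf\{y:\Psi_n(y)>0\}$, with $\inf\emptyset=+\infty$.
\end{description}
This is the weighted sample quantile of HLH, namely the first point at which the normalized cumulative weight exceeds $\beta$. Since $\Psi_n$ is a nondecreasing right-continuous step function,
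\begin{equation}\label{eq:switch}
\IS\le y\quad\Longleftrightarrow\quad\Psi_n(y)>0 .
\end{equation}

\subsection{Asymptotic Normality}

The next two lemmas describe the mean of $\psi$ and the singularity of the weights. Their proofs are in the appendix.

\begin{lemma}\label{lem:rep}
Under Assumption~\ref{as}, for each $y$ we have $\E[\psi(x,y)]=f_X(x)[F(y|x)-\beta]$ for almost every $x$. Moreover, $\psi$ is continuous at $(v,\theta)$ with probability one.
\end{lemma}

\begin{lemma}\label{lem:sing}
If $\inf g^*<x<\sup g^*$, then $\E[(x-g^*)^{-1}I\{g^*<x\}]=\infty$.
\end{lemma}

Theorem~7 of HLH asserts the rate $n^{-1/2}$ when $\sqrt{n_2}/n_1\to c\ne0$, and a normal limit for $\sqrt{n_2}(\IS-\theta)$ when $\sqrt{n_2}/n_1\to0$. Its hypotheses include the two conditions in the following proposition.

\begin{proposition}\label{prop}
It is impossible both that $x\mapsto\E[q_-(x)+q_+(x)]$ is twice differentiable on $\R$ and that $\sup_{n_1}\E[|\tilde v-g^*|^{-3/2}]<\infty$, where $g^*$ comes from the second-stage sample.
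\end{proposition}

\begin{proof}
If $g^*$ is constant, then $q_-(x)+q_+(x)$ is deterministic and tends to infinity as $x\downarrow g^*$, so the first condition fails. Otherwise, let $J=(\inf g^*,\sup g^*)$. The set $\{X\in J\}\subset\R^d$ is open, and taking $Z_d=z_0$ shows that it is nonempty. Hence $\Pr\{\tilde v\in J\}\ge\Pr\{X\in J\}^{n_1}>0$. By independence and Lemma~\ref{lem:sing}, $\E[|\tilde v-g^*|^{-1}]=\infty$ for every $n_1$, so the second condition fails.
\end{proof}

The following theorem, proved in the appendix, takes the place of that result.

\begin{theorem}\label{thm:IS}
Suppose that Assumption~\ref{as} holds and that $n_1,n_2\to\infty$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\sup g^*<v$ and $n_1/n\to\kappa\in[0,1]$, then
\[
\sqrt{\frac{n_1n_2}{n}}\,(\IS-\theta)\Rightarrow\frac{\tau}{b}\cdot\mathcal N(0,1),\qquad
\tau^2=(1-\kappa)a^2\alpha(1-\alpha)+\kappa\,\frac{{\rm Var}(\psi(v,\theta))}{f_X(v)^2}.
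\]
In particular, $\IS-\theta=\OP(n^{-1/2})$ when $0<\kappa<1$.
\item[(b)] If $g^*$ has a bounded density near $v$, then $\IS-\theta=\OP\big(n_1^{-1/2}+\sqrt{(\log n_2)/n_2}\big)$.
\item[(c)] If $\sup g^*>v$ and $\beta\ne1/2$, then $\IS-\theta$ is not $\OP(n_2^{-1/2})$, and hence not $\OP(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:IS} differs from the statement of HLH in two main ways. First, the variance of $\tilde v$ matters. For example, take $X=Z_2^2$ and $Y=Z_1+X$. Then Assumption~\ref{as} holds, $g^*=0<v$ and $a\ne0$. By part~(a), the allocation $\sqrt{n_2}/n_1\to c>0$ gives an error of exact order $n^{-1/4}$.

Second, the weights can have infinite variance. We have $\sup g^*=\infty$ as soon as $\gamma_{1j}>0$ for some $j<d$. For $X=Z_2^2+Z_3^2$, $Y=Z_1+X$ and $\beta\neq1/2$, both (b) and (c) apply. No allocation then attains the rate $n^{-1/2}$, although an even split misses it by at most a factor $\sqrt{\log n}$.

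\section{Conclusions}\label{sec:con}

On the probability scale, the two sorting steps of the batching estimator produce uniform order statistics, and one Taylor inequality links them. This proves the $n^{-1/3}$ rate and the central limit theorem of HLH under local smoothness alone. The same inequality yields a corrected limit theorem for the IS-inspired estimator, whose rate depends on the first-stage sample size and on the singularity of its weights.

\appendix

\section{Proof of Lemma~\ref{lem:rep}}

Condition on $Z'$ and substitute $z=r_\pm(x)$ on the two sides of $z_0$ in the integral over $Z_d$. Since $\phi(r_\pm(x))|r_\pm'(x)|=q_\pm(x)$, we obtain, for Borel sets $A$ and $B$,
\[
\Pr\{X\in B,\,Y\in A\}=\int_B\E\Big[\sum_\pm q_\pm(x)I\{Y_\pm(x)\in A\}\Big]\dd x .
\]
For each $A$, the integrand therefore equals $\int_Af(x,s)\dd s$ for almost every $x$. Taking $A=(-\infty,y]$ and $A=\R$ proves the first claim.

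Because $X\ge g^*$ and $\Pr\{X<v\}>0$, we have $\inf g^*<v$. So the polynomial $g^*-v$ is not identically zero, and $\Pr\{g^*=v\}=0$. If $g^*>v$, then $\psi$ vanishes near $(v,\theta)$. If $g^*<v$, then $q_\pm$ and $Y_\pm$ are continuous at $v$ and $q_\pm(v)>0$. It remains to exclude $Y_\pm(v)=\theta$ in this case. Take $A=(\theta-\varepsilon,\theta+\varepsilon)$ with $\varepsilon$ small, and let $x\to v$ through points where the above equality holds. Fatou's lemma gives
\[
\E\Big[\sum_\pm q_\pm(v)I\{Y_\pm(v)=\theta\}\Big]\le\int_Af(v,s)\dd s ,
\]
and the right side tends to zero with $\varepsilon$. \qed

\section{Proof of Lemma~\ref{lem:sing}}

Regard $h=(x-g^*)^{-1}I\{g^*<x\}$ as a function on $\R^{d-1}$. Choose a ball $B$ and a vector $e$ such that $g^*<x$ on $B$ and $g^*>x$ on $B+e$. For $z\in B$, the polynomial $s\mapsto x-g^*(z+se)$ has a first zero $s_0\in(0,1)$. On $[0,s_0)$ it is positive and $O(s_0-s)$, so $\int_0^1h(z+se)\dd s=\infty$. Let $H$ be the convex hull of $B\cup(B+e)$. By Tonelli's theorem,
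\[
\int_Hh(z)\dd z\ge\int_0^1\!\!\int_Bh(z+se)\dd z\dd s=\infty .
\]
The density of $Z'$ is bounded away from zero on the bounded set $H$, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:IS}}

Let $U=F_X(\tilde v)$. By Lemma~\ref{lem:beta}, $U-\alpha=\OP(n_1^{-1/2})$, so $\tilde v\to v$ in probability. Since $\tilde v$ has a density, Lemma~\ref{lem:rep} gives, for each $y$,
\begin{equation}\label{eq:mean}
\E[\Psi_n(y)\,|\,\tilde v]=f_X(\tilde v)[F(y|\tilde v)-\beta]\quad\text{almost surely.}
\end{equation}
Write $R_n(y)=\Psi_n(y)-\E[\Psi_n(y)\,|\,\tilde v]$. Let $\varepsilon_n\to0$ with $\varepsilon_n\ge n_1^{-1/2}$, fix $t\in\R$, and put $y_n=\theta+t\varepsilon_n$. By \eqref{eq:mean} and Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:lin}
\Psi_n(y_n)=f_X(v)\big[bt\varepsilon_n+a(U-\alpha)\big]+R_n(y_n)+\oP(\varepsilon_n).
\end{equation}

\paragraph{Part (a).}
Take $\varepsilon_n=(1/n_1+1/n_2)^{1/2}$. As $\sup g^*<v$, the function $\psi$ is bounded by a constant near $(v,\theta)$. By Lemma~\ref{lem:rep} and dominated convergence,
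\[
\omega(x,y):=\E[(\psi(x,y)-\psi(v,\theta))^2]\to0\qquad\text{as }(x,y)\to(v,\theta).
\]
Let $R_n^0=n_2^{-1}\sum_j(\psi_j(v,\theta)-\E[\psi(v,\theta)])$. Given $\tilde v$, the variable $\sqrt{n_2}(R_n(y_n)-R_n^0)$ has mean zero and variance at most $\omega(\tilde v,y_n)=\oP(1)$. By Chebyshev's inequality, we may replace $R_n(y_n)$ by $R_n^0$ in \eqref{eq:lin}.

Now $R_n^0$ is independent of $U$, while $1/(n_1\varepsilon_n^2)\to1-\kappa$ and $1/(n_2\varepsilon_n^2)\to\kappa$. Lemma~\ref{lem:beta} and the ordinary central limit theorem give $\Psi_n(y_n)/(f_X(v)\varepsilon_n)\Rightarrow bt+\tau\xi$, where $\xi$ is standard normal. By \eqref{eq:switch},
\[
\Pr\{(\IS-\theta)/\varepsilon_n\le t\}\to\Pr\{bt+\tau\xi>0\}\qquad\text{for every }t\ne0,
\]
which proves (a).

\paragraph{Part (b).}
Take $\varepsilon_n=n_1^{-1/2}+\sqrt{(\log n_2)/n_2}$. We have $|\psi(x,y)|\le[\gamma(x-g^*)]^{-1/2}I\{g^*<x\}$. The bounded density therefore gives a constant $K$ and a neighborhood $\mathcal X$ of $v$ such that
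\[
\Pr\{|\psi(x,y)|>s\}\le K/s^2\qquad\text{for all }x\in\mathcal X,\ y\in\R,\ s>0 .
\]
Integrating this bound gives $\E[\psi^2I\{|\psi|\le\sqrt{n_2}\}]\le1+K\log n_2$ and $\E[|\psi|I\{|\psi|>\sqrt{n_2}\}]\le2K/\sqrt{n_2}$. Splitting each summand accordingly, we get on $\{\tilde v\in\mathcal X\}$
\[
\E\big[|R_n(y_n)|\,\big|\,\tilde v\big]\le\sqrt{(1+K\log n_2)/n_2}+4K/\sqrt{n_2}=O(\varepsilon_n),
\]
with a constant that does not depend on $t$. Also $\E|U-\alpha|\le\varepsilon_n$. By \eqref{eq:switch}, \eqref{eq:lin} at $\pm t$, and Markov's inequality, $\limsup_n\Pr\{|\IS-\theta|>t\varepsilon_n\}=O(1/t)$ as $t\to\infty$. This proves (b).

\paragraph{Part (c).}
We first show that $\E[\psi(v,\theta)^2]=\infty$. As $v-g^*\downarrow0$, uniformly in $Z'$,
\[
2\sqrt{\gamma(v-g^*)}\,\psi(v,\theta)=\phi(z_0)(\ell-2\beta)+o(1),\qquad
\ell=\sum_\pm I\{Y_\pm(v)\le\theta\}\in\{0,1,2\}.
\]
Since $2\beta\notin\{0,1,2\}$, the square $\psi(v,\theta)^2$ is at least a positive constant times $(v-g^*)^{-1}$ when $v-g^*$ is small and positive. As $\inf g^*<v<\sup g^*$, Lemma~\ref{lem:sing} gives the claim. Put $\Delta(x)=\psi_1(x,\theta)-\psi_2(x,\theta)$. Conditioning on $\psi_2$ shows that $\E[\Delta(v)^2]=\infty$ as well.

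Next, $T_n=\sqrt{n_2}\,\Psi_n(\theta)$ is not tight. To see this, fix $s\ne0$ and let $\chi_n(x)=\E[\exp({\rm i}s\,n_2^{-1/2}\sum_j\psi_j(x,\theta))]$. For any sequence $x_n\to v$,
\[
|\chi_n(x_n)|^2=\Big(\E\cos\frac{s\Delta(x_n)}{\sqrt{n_2}}\Big)^{n_2}
\le\exp\Big(-n_2\,\E\Big[1-\cos\frac{s\Delta(x_n)}{\sqrt{n_2}}\Big]\Big)\to0 .
\]
Here the mean of the cosine is nonnegative, being a squared modulus. The limit follows from Fatou's lemma, because $n_2[1-\cos(s\Delta(x_n)/\sqrt{n_2})]\to s^2\Delta(v)^2/2$ almost surely by Lemma~\ref{lem:rep}. Since $\tilde v\to v$ in probability and $|\chi_n|\le1$, we get $\E[e^{{\rm i}sT_n}]=\E[\chi_n(\tilde v)]\to0$ for every $s\neq0$. No characteristic function vanishes at all $s\ne0$, so no subsequence of $T_n$ converges in distribution.

Finally, suppose that $\IS-\theta=\OP(n_2^{-1/2})$. Let $y_n^\pm=\theta\pm t/\sqrt{n_2}$ with $t>0$. On the event $\{y_n^-<\IS\le y_n^+\}$, monotonicity and \eqref{eq:switch} give
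\[
|T_n|\le\sqrt{n_2}\,[\Psi_n(y_n^+)-\Psi_n(y_n^-)].
\]
The right side is always nonnegative, and by \eqref{eq:mean} its conditional mean is $\sqrt{n_2}\int_{y_n^-}^{y_n^+}f(\tilde v,s)\dd s=\OP(1)$. So it is itself $\OP(1)$. The lower limit of the probability of the event tends to one as $t\to\infty$. Hence $T_n$ is tight, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Adrian and Brunnermeier(2016)]{AB}
Adrian T, Brunnermeier MK (2016) CoVaR. \emph{American Economic Review} 106(7):1705--1741.

\bibitem[Bhattacharya(1974)]{Bhat}
Bhattacharya PK (1974) Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics} 2(5):1034--1039.

\bibitem[Bugni et~al.(2026)]{BCK}
Bugni FA, Canay IA, Kim D (2026) Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

\bibitem[David and Johnson(1954)]{DJ}
David FN, Johnson NL (1954) Statistical treatment of censored data. Part I. Fundamental formulae. \emph{Biometrika} 41:228--240.

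\bibitem[Ferguson(1996)]{Ferguson}
Ferguson TS (1996) \emph{A Course in Large Sample Theory} (Chapman \& Hall, London).

\bibitem[Fu et~al.(2009)]{FHH}
Fu MC, Hong LJ, Hu JQ (2009) Conditional Monte Carlo estimation of quantile sensitivities. \emph{Management Science} 55(12):2019--2027.

\bibitem[Glynn et~al.(2020)]{Glynn}
Glynn PW, Fan L, Fu MC, Hu JQ, Peng Y (2020) Central limit theorems for estimated functions at estimated points. \emph{Operations Research}, doi:10.1287/opre.2019.1922.

\bibitem[Hong(2009)]{Hong}
Hong LJ (2009) Estimating quantile sensitivities. \emph{Operations Research} 57(1):118--130.

\bibitem[Huang(2023)]{Huang}
Huang W (2023) Estimating systemic risk within financial networks: A two-step nonparametric method. arXiv:2310.18658.

\bibitem[Huang et~al.(2022)]{HLH}
Huang W, Lin N, Hong LJ (2022) Monte-Carlo estimation of CoVaR. arXiv:2210.06148.

\bibitem[Lin et~al.(2024)]{LSH}
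Lin N, Song Y, Hong LJ (2024) Efficient nested estimation of CoVaR: A decoupled approach. Preprint; published in \emph{Operations Research}, doi:10.1287/opre.2024.1452.

\bibitem[Yang(1977)]{Yang}
Yang SS (1977) General distribution theory of the concomitants of order statistics. \emph{Annals of Statistics} 5(5):996--1002.

\end{thebibliography}
\end{document}
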